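# Characterizing Path-Length Matrices of Unrooted Binary Trees without Integrality or Four-Point Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Pesenti, Sapucaia, and Wolsey characterized the set $\Theta_n$ of *Path-Length Matrices* (PLMs) of *Unrooted Binary Trees* (UBTs) with $n\ge3$ leaves by integrality, symmetry, strong triangle inequalities, Kraft's equalities, and $O(n^3)$ disjunctive four-point conditions. They asked for a smaller, possibly linear, set of conditions, and for one that avoids the four-point conditions. We prove that a real matrix $\tau$ with null diagonal belongs to $\Theta_n$ if and only if $14\,\mathbf{BA}=15\,\mathbf A+6\,\mathbf B$, where $\mathbf A=\{2^{\tau_{ij}}\}$ and $\mathbf B=\{2^{-\tau_{ij}-\tau_{ji}}\}$. Thus $n^2$ equalities replace all five families, integrality included. We also characterize $\Theta_n$, among real symmetric matrices with null diagonal, by three known necessary conditions and one family of linear inequalities that can be separated in $O(n^2)$ time. Finally, we show that a characterization by conditions on single rows, on triples of leaves, on the multiset of entries, and on quartets must use $\Omega(n^3)$ quartets. The two characterizations yield a continuous formulation and an integer linear formulation of the *Balanced Minimum Evolution Problem* (BMEP).

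**Keywords** path-length matrices · unrooted binary trees · tree realization · Kraft's equality · matrix equations · spanning tree polytope · balanced minimum evolution

## 1 Introduction

A tree with $n\ge3$ labeled leaves whose other nodes all have degree 3 is called an *Unrooted Binary Tree* (UBT). Its *Path-Length Matrix* (PLM) $\tau$ records, for any two leaves $i$ and $j$, the number $\tau_{ij}$ of edges between them. The set $\Theta_n$ of these matrices is the feasible region of the *Balanced Minimum Evolution Problem* (BMEP), which, for given distances $d_{ij}$ between $n$ taxa, reads

$$\min_{\tau\in\Theta_n}\ \sum_{i}\sum_{j\ne i}d_{ij}\,2^{-\tau_{ij}}. \tag{1}$$

The main theorem of Catanzaro, Pesenti, Sapucaia, and Wolsey [6] describes $\Theta_n$ by five families of conditions. Two of them are discrete: the entries must be integers, and each quartet of leaves must satisfy one of three alternatives. In Section 9 of [6], the authors ask whether a smaller, possibly linear, set of conditions exists. They also call for characterizations that do not use the quartet conditions.

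Here we give two such characterizations. Both hold for every $n\ge3$, and neither assumes integrality or uses auxiliary variables. The first (Theorem 1) states that a real matrix $\tau$ with null diagonal is a PLM exactly when

$$14\,\mathbf{BA}=15\,\mathbf A+6\,\mathbf B,\qquad \mathbf A=\{2^{\tau_{ij}}\},\quad \mathbf B=\{2^{-\tau_{ij}-\tau_{ji}}\}. \tag{2}$$

Both matrices have unit diagonal, and $\mathbf{BA}$ is the ordinary matrix product. The diagonal of (2) gives Kraft's equalities. The other $n(n-1)$ entries, each an equality with $O(n)$ terms, replace the four remaining families of [6].

The second characterization (Theorem 2) adds one family of inequalities, linear in $\tau$, to conditions already used by the Branch-&-Cut algorithm of [6]. All of its conditions are linear in the variables of that algorithm.

We also prove (Theorem 3) that a quadratic number of conditions cannot be reached by discarding quartets from the characterization of [6].

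The article proceeds as follows. After a review of earlier work, Section 2 fixes the notation and states the known results that we need. Sections 3 and 4 prove the two characterizations, and Section 5 proves the lower bound. Section 6 derives formulations for the BMEP, and Section 7 lists some open questions.

### Some background on the characterization of $\Theta_n$

Buneman [2] showed that a metric is realized by a weighted tree exactly when it satisfies the four-point conditions. Necessary conditions specific to PLMs were developed by Catanzaro et al. [3,7]. In [6], a subset of them was proved sufficient, and the quartets to be checked were reduced to the $\binom{n-1}{3}$ that contain a fixed leaf.

In 2024, Catanzaro, Pesenti, and Ronco [4] showed that for $n\le11$ a set of known conditions on integer matrices suffices without the four-point conditions. They also gave a more general characterization by linear conditions derived from the topology of UBTs. Our comparison with [4] rests on its abstract, and we claim no priority for the mere existence of a linear description. The same authors later studied the spectrum of the matrix with off-diagonal entries $2^{-\tau_{ij}}$ [5].

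In 2026, Chindelevitch, Penn, and Bhatt [8] proved with computer assistance that the conditions of [7], without the four-point conditions, suffice up to $n=11$ and first fail at $n=12$. A counterexample of that order appears in [6]. They also described a *fixed* tree without integrality, by its split equalities and one convex inequality. Leahy and Skums [14] avoided quartets by encoding root-to-leaf paths in additional binary variables. We know of no earlier characterization of the whole of $\Theta_n$ that dispenses with both integrality and disjunctions.

The closest precedent for Theorem 1 is due to Goubko and Veremyev [11]. They characterized trees by a bilinear equation between the Laplacian of a graph and a distance matrix on all of its nodes. Equation (2) involves the leaves only and presupposes no graph. Exponential distance matrices on all the nodes of a tree were studied by Bapat, Lal, and Pati [1]. The form of (2) was suggested by the functional equation of scattering matrices on regular trees (see [9] for that theory). The necessity of (2) is an identity of this kind, and the substance of Theorem 1 is the converse.

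Theorem 2 draws on three classical ideas: the spanning tree relaxation of tours of Held and Karp [13], the link between optimal spanning trees and clusters [12], and the Farris transform (see [15]).

## 2 Notation and known results

We write $[n]=\{1,\dots,n\}$ and $[2,n]=\{2,\dots,n\}$. We denote by $\mathcal S_n$ the set of real symmetric matrices of order $n$ with null diagonal. To start inductions, we regard a single edge as a UBT, so that $\Theta_2$ consists of the matrix with $\tau_{12}=1$.

**Proposition 1** (see [6, Proposition 4, equation (4), and Section 7]) *Every $\tau\in\Theta_n$ satisfies Kraft's equalities*

$$\sum_{j\ne i}2^{-\tau_{ij}}=\frac12\qquad\forall\, i\in[n], \tag{3}$$

*the generalized Kraft's inequalities*

$$\sum_{i\in S}\sum_{j\notin S}2^{-\tau_{ij}}\ge\frac12\qquad\forall\,\emptyset\ne S\subsetneq[n], \tag{4}$$

*and the manifold equality*

$$\sum_{i}\sum_{j\ne i}\tau_{ij}\,2^{-\tau_{ij}}=2n-3. \tag{5}$$

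The result that we improve is the following. Our two characterizations are proved without it.

**Proposition 2** (Catanzaro, Pesenti, Sapucaia, and Wolsey [6, Theorem 1]) *A matrix $\tau\in\mathcal S_n$, $n\ge3$, belongs to $\Theta_n$ if and only if its off-diagonal entries are integers between $2$ and $n-1$ and it satisfies:*

- *Kraft's equalities (3);*
- *the strong triangle inequalities $\tau_{ij}+\tau_{jk}-\tau_{ik}\ge2$, for all distinct $i,j,k$;*
- *the strong four-point conditions: for all distinct $i,j,p,q$, two of the sums $\tau_{ij}+\tau_{pq}$, $\tau_{ip}+\tau_{jq}$, $\tau_{iq}+\tau_{jp}$ are equal and exceed the third by at least $2$.*

**Proposition 3** (Edmonds [10]) *A nonnegative vector $y$, indexed by the edges of the complete graph on $V$, is a convex combination of incidence vectors of spanning trees if and only if $\sum_{\{i,j\}\subseteq S}y_{ij}\le|S|-1$ for all nonempty $S\subseteq V$, with equality for $S=V$.*

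We extend the usual notion of a cherry from trees to matrices.

**Definition 1** *Two indices $i,j$ form a* cherry *of $\tau\in\mathcal S_n$, $n\ge3$, if $\tau_{ij}=2$ and $\tau_{ik}=\tau_{jk}$ for all $k\ne i,j$. The* contraction *of this cherry is the matrix $\tau'$ obtained by deleting row and column $j$ and subtracting $1$ from the off-diagonal entries of row and column $i$.*

We use two elementary facts. First, every $\tau\in\Theta_n$, $n\ge3$, has a cherry whose contraction is a PLM: take two leaves with a common neighbor. Second, if a contraction $\tau'$ of $\tau$ is a PLM, then so is $\tau$: attach two new leaves to leaf $i$ of the tree of $\tau'$, and label them $i$ and $j$.

## 3 Characterizing $\Theta_n$ by one matrix equation

Set $a_{ij}=2^{\tau_{ij}}$. For $\tau\in\mathcal S_n$, the $i$-th diagonal entry of (2) reads $14\,(1+\sum_{k\ne i}1/a_{ik})=21$, which is Kraft's equality for $i$. The off-diagonal entries give the *two-row equalities*

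$$\sum_{k\ne i,j}\frac{a_{jk}}{a_{ik}^2}=\frac{a_{ij}}{14}-\frac{4}{7a_{ij}^2}\qquad\text{for all ordered pairs }(i,j),\ i\ne j. \tag{6}$$

For example, for the UBT with cherries $\{1,2\}$ and $\{3,4\}$ and the pair $(1,3)$, equality (6) reads $\frac8{16}+\frac4{64}=\frac8{14}-\frac4{448}$.

We call $\tau\in\mathcal S_n$, $n\ge2$, *admissible* if it satisfies (3) and (6). When $n\ge3$, (3) forces $a_{ij}>2$ for all $i\ne j$.

The main task is to find a cherry in an admissible matrix, which is not known to be integral or even metric. We first find a small entry. We then show that any entry this small comes from a cherry.

**Proposition 4** *Every admissible matrix of order $n\ge3$ has an off-diagonal entry with $a_{ik}<20/3$.*

*Proof* Choose $i\ne j$ so that $x=a_{ij}$ is largest. Dividing (6) by $x$ and using $a_{jk}\le x$ gives

$$\frac1{14}-\frac4{7x^3}\le\sum_{k\ne i,j}\frac1{a_{ik}^2}.$$

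Since $4/(7x^3)<1/x^2$, we get $\sum_{k\ne i}a_{ik}^{-2}>1/14$. The numbers $p_k=2/a_{ik}$, $k\ne i$, therefore satisfy

$$\sum_kp_k=1,\qquad\sum_kp_k^2>\frac27.$$

Suppose that $p_k\le3/10$ for all $k$, and let $L=\{k:p_k>1/10\}$. Then $\sum_{k\in L}(p_k-1/10)\le3/5$. Indeed, if $|L|\le3$, each term is at most $1/5$, and if $|L|\ge4$, the sum is at most $1-4/10$. Hence

$$\sum_kp_k^2=\frac1{10}+\sum_kp_k\Big(p_k-\frac1{10}\Big)\le\frac1{10}+\frac3{10}\cdot\frac35=\frac7{25}<\frac27,$$

a contradiction. So $p_k>3/10$ for some $k$, that is, $a_{ik}<20/3$. □

**Proposition 5** *Let $\tau$ be admissible of order $n\ge3$. If $i\ne j$ and $a_{ij}\le20/3$, then $i,j$ form a cherry of $\tau$.*

*Proof* Put $x=a_{ij}>2$ and $N=[n]\setminus\{i,j\}$. For $k\in N$, put $u_k=a_{ik}$ and $v_k=a_{jk}$, and define

$$r=\max_{k\in N}\ \max\Big\{\frac{u_k}{v_k},\frac{v_k}{u_k}\Big\}\ge1.$$

Adding (3) for $i$ and $j$, and adding (6) for $(i,j)$ and $(j,i)$, we obtain

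$$\sum_{k\in N}\Big(\frac1{u_k}+\frac1{v_k}\Big)=\frac{x-2}{x},\qquad\sum_{k\in N}\Big(\frac{v_k}{u_k^2}+\frac{u_k}{v_k^2}\Big)=\frac{x^3-8}{7x^2}.$$

For positive $u,v$ we have

$$\frac v{u^2}+\frac u{v^2}=\Big(\frac1u+\frac1v\Big)\Big(\frac uv+\frac vu-1\Big).$$

The second sum divided by the first is thus a weighted mean of the numbers $u_k/v_k+v_k/u_k-1$. Consequently,

$$1\le\frac{x^2+2x+4}{7x}\le r+\frac1r-1. \tag{7}$$

If $r=1$, then $u_k=v_k$ for all $k\in N$, and (7) gives $(x-1)(x-4)=0$. Hence $x=4$, and $i,j$ form a cherry.

It remains to exclude $r>1$. Exchanging $i$ and $j$ if necessary, fix $k\in N$ with $u_k=rv_k$. Set $c_k=4/7$, and $c_l=a_{kl}$ for $l\in N\setminus\{k\}$. The equalities (6) for $(i,k)$ and $(j,k)$ can be written as

$$\sum_{l\in N}\frac{c_l}{u_l^2}=\frac{u_k}{14}-\frac{v_k}{x^2},\qquad\sum_{l\in N}\frac{c_l}{v_l^2}=\frac{v_k}{14}-\frac{u_k}{x^2}.$$

All the $c_l$ are positive and $v_l\le ru_l$, so the first sum is at most $r^2$ times the second. Dividing by $v_k$ yields

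$$\frac r{14}-\frac1{x^2}\le r^2\Big(\frac1{14}-\frac r{x^2}\Big),\qquad\text{that is,}\qquad\frac{r^3-1}{x^2}\le\frac{r(r-1)}{14}.$$

We cancel $r-1>0$ and apply (7):

$$x^2\ge14\Big(r+\frac1r+1\Big)\ge14\Big(\frac{x^2+2x+4}{7x}+2\Big)>2x+32.$$

However, $2<x\le20/3$ implies $x(x-2)\le280/9<32$. This contradiction shows that $r=1$. □

**Proposition 6** *Let $\tau'$ be the contraction of a cherry $i,j$ of $\tau\in\mathcal S_n$, $n\ge3$. Then $\tau$ is admissible if and only if $\tau'$ is.*

*Proof* Let $N=[n]\setminus\{i,j\}$ and $u_k=a_{ik}=a_{jk}$ for $k\in N$. Then $a_{ij}=4$ and $2^{\tau'_{ik}}=u_k/2$. Exchanging $i$ and $j$ leaves $\tau$ unchanged, so the following list covers all the conditions on the two matrices.

- *Equality (3) for $k\in N$.* Contraction replaces two terms $1/u_k$ by one term $2/u_k$.
- *Equality (6) for $(k,l)$, with $k,l\in N$.* Contraction replaces two terms $u_l/u_k^2$ by one term $(u_l/2)/(u_k/2)^2=2u_l/u_k^2$.
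- *Equality (3) for $i$, in either matrix, and equality (6) for $(i,j)$ in $\tau$.* Each is equivalent to $\sum_{k\in N}1/u_k=1/4$.
- *Equality (6) for $(i,k)$, with $k\in N$.* In $\tau$, the index $j$ contributes the term $u_k/16$, so the equality is
$$\sum_{l\in N\setminus\{k\}}\frac{a_{kl}}{u_l^2}=\frac{u_k}{112}-\frac4{7u_k^2}.$$
The equality for $\tau'$ is this one multiplied by $4$.
- *Equality (6) for $(k,i)$, with $k\in N$.* In $\tau$, the index $j$ contributes the term $4/u_k^2$, so the equality is
$$\sum_{l\in N\setminus\{k\}}\frac{u_l}{a_{kl}^2}=\frac{u_k}{14}-\frac{32}{7u_k^2}.$$
The equality for $\tau'$ is this one divided by $2$.

The two systems are therefore equivalent. □

**Theorem 1** *A real matrix $\tau$ of order $n\ge3$ with null diagonal is the PLM of a UBT if and only if the matrices $\mathbf A=\{2^{\tau_{ij}}\}$ and $\mathbf B=\{2^{-\tau_{ij}-\tau_{ji}}\}$ satisfy*

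$$14\,\mathbf{BA}=15\,\mathbf A+6\,\mathbf B.$$

*Proof* The equation is equivalent to

$$(14\,\mathbf B-15\,\mathbf I)(7\,\mathbf A-3\,\mathbf I)=45\,\mathbf I. \tag{8}$$

The matrix $\mathbf B$ is symmetric by definition, and the inverse of a symmetric matrix is symmetric. Hence (8) forces $\mathbf A$, and so $\tau$, to be symmetric. The solutions are thus exactly the admissible matrices.

We show by induction on $n\ge2$ that the admissible matrices are the PLMs. For $n=2$, (3) says that $a_{12}=2$, and both sides of (6) then vanish. Let $n\ge3$.

*Necessity.* A PLM has a cherry whose contraction is a PLM. The contraction is admissible by induction, and Proposition 6 shows that the original matrix is admissible.

*Sufficiency.* An admissible $\tau$ has a cherry by Propositions 4 and 5. Its contraction is admissible by Proposition 6, and is therefore a PLM by induction. Hence $\tau$ is a PLM. □

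For $\tau\in\mathcal S_n$, the equalities (6) and just one of Kraft's equalities already suffice. To see this, call the two factors in (8) $\mathbf M$ and $\mathbf K$. Under (6), the product $\boldsymbol\Delta=\mathbf{MK}$ is diagonal, with $\Delta_{ii}=98\sum_{k\ne i}2^{-\tau_{ik}}-4$. The matrix $\mathbf K\boldsymbol\Delta=\mathbf{KMK}$ is symmetric and $\mathbf K$ has no zero entry, so all the $\Delta_{ii}$ coincide.

This last Kraft's equality cannot be dropped. For $n=4$, (6) holds when every off-diagonal $a_{ij}$ equals the root of $x^3-28x-8$ that lies between $5$ and $6$.

## 4 A characterization of $\Theta_n$ by spanning tree inequalities

We now complete the conditions of Proposition 1 with inequalities that are linear in $\tau$. Let $V=[2,n]$. For each spanning tree $R$ of the complete graph on $V$, the *spanning tree inequality* is

$$\Lambda_R(\tau):=\sum_{\{i,j\}\in R}\tau_{ij}+\sum_{i\in V}\big(2-\deg_R(i)\big)\tau_{1i}\ \ge\ 4n-6. \tag{9}$$

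When $R$ is a path, $\Lambda_R(\tau)$ is the length of a tour through all the leaves. For distinct $i,j\in V$, let $g_{ij}=(\tau_{1i}+\tau_{1j}-\tau_{ij})/2$. Then

$$\Lambda_R(\tau)=2\sum_{i\in V}\tau_{1i}-2\sum_{\{i,j\}\in R}g_{ij}. \tag{10}$$

**Proposition 7** *Every $\tau\in\Theta_n$, $n\ge3$, satisfies the inequalities (9).*

*Proof* Let $P_i$ be the path from leaf $1$ to leaf $i$ in the UBT of $\tau$. The paths $P_i$ and $P_j$ share exactly $g_{ij}$ edges. Order $V$ so that each node $i$ after the first has exactly one earlier neighbor $p(i)$ in $R$. Then $P_i$ has at most $\tau_{1i}-g_{i,p(i)}$ edges outside the earlier paths. Together the paths cover all $2n-3$ edges of the UBT, so

$$2n-3\le\sum_{i\in V}\tau_{1i}-\sum_{\{i,j\}\in R}g_{ij}.$$

By (10), this is (9). □

For $\tau\in\mathcal S_n$, distinct $i,j\in[n]$, and $S\subseteq[n]$, define

$$z_{ij}=2^{2-\tau_{ij}},\qquad z(\delta(S))=\sum_{i\in S}\ \sum_{j\in[n]\setminus S}z_{ij},\qquad\Psi(\tau)=\sum_{i<j}\tau_{ij}z_{ij}.$$

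Conditions (3), (4), and (5) become $z(\delta(\{i\}))=2$, $z(\delta(S))\ge2$, and $\Psi(\tau)=4n-6$, respectively.

For real $\gamma$, let $G_\gamma$ be the graph on $V$ whose edges are the pairs with $g_{ij}\ge\gamma$. A *cluster* is the node set of a connected component of some $G_\gamma$, provided it has at least two nodes.

**Definition 2** *A matrix $\tau\in\mathcal S_n$, $n\ge2$, is* nested *if*

- (a) *it satisfies (3);*
- (b) *for all distinct $i,j,k\in V$, the minimum of $g_{ij},g_{ik},g_{jk}$ is attained at least twice;*
- (c) *$z(\delta(S))=2$ for every cluster $S$.*

**Proposition 8** *A nested matrix $\tau$ of order $n$ satisfies $\Psi(\tau)\ge4n-6$. If equality holds, then $\tau\in\Theta_n$.*

*Proof* We use induction on $n$. For $n=2$, (a) gives $\tau_{12}=1$ and $\Psi(\tau)=2$.

Let $n\ge3$. Let $\gamma$ be the largest value of $g$, let $S$ be a cluster of $G_\gamma$, and put $s=|S|\ge2$. By (b), $g_{ij}=g_{jk}=\gamma$ forces $g_{ik}=\gamma$, so $g$ equals $\gamma$ on all pairs in $S$. For $m\in V\setminus S$ and distinct $i,j\in S$, both $g_{im}$ and $g_{jm}$ are less than $\gamma$, so (b) gives $g_{im}=g_{jm}$.

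*The rows indexed by $S$.* Put $\alpha_i=2^{1+\gamma-\tau_{1i}}$ for $i\in S$. For distinct $i,j\in V$ we have $z_{ij}=2^{2+2g_{ij}-\tau_{1i}-\tau_{1j}}$. Hence $z_{ij}=\alpha_i\alpha_j$ within $S$. Moreover, for each $m\in[n]\setminus S$, including $m=1$, the ratio $\beta_m=z_{im}/\alpha_i$ does not depend on $i\in S$.

Let $\alpha_0=\sum_{m\notin S}\beta_m$ and $\Sigma=\alpha_0+\sum_{i\in S}\alpha_i$. Conditions (a) and (c) give

$$\alpha_i(\Sigma-\alpha_i)=2\qquad\forall\, i\in S\cup\{0\}.$$

Subtracting two of these equalities yields $(\alpha_i-\alpha_j)(\Sigma-\alpha_i-\alpha_j)=0$. The second factor is positive, because $\Sigma$ has at least three positive summands. So all the $\alpha_i$ have a common value $\alpha$, and $s\alpha^2=2$. It follows that $z_{ij}=2/s$ and $\tau_{ij}=1+\log_2s$ within $S$, and that the rows indexed by $S$ agree outside $S$.

*Shrinking $S$.* Fix $h\in S$ and delete the other indices of $S$. Set $\tau'_{hm}=\tau'_{mh}=\tau_{hm}-\log_2s$ for $m\notin S$, and keep the other entries. The resulting matrix $\tau'$ has order $n-s+1\ge2$. We check that it is nested.

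We have $z'_{hm}=\sum_{i\in S}z_{im}$, which together with $z(\delta(S))=2$ gives (a). The function $g'$ is a restriction of $g$, which gives (b).

A cluster of $\tau'$ arises at a level $\gamma'\le\gamma$. In $G_{\gamma'}$, the set $S$ is a clique whose nodes have the same neighbors outside $S$. The corresponding graph for $\tau'$ is obtained by shrinking this clique to $h$. Thus every cluster of $\tau'$ comes from a cluster of $\tau$ that contains $S$ or is disjoint from it. The two clusters have the same cut value, which gives (c).

*The change in $\Psi$.* Accounting for the pairs within $S$ and the pairs leaving $S$, we find

$$\Psi(\tau)-\Psi(\tau')=\binom s2\frac2s(1+\log_2s)+2\log_2s=(s-1)+(s+1)\log_2s.$$

For integers $s\ge2$,

$$(s+1)\log_2s\ge3(s-1),\quad\text{with equality only for }s=2. \tag{11}$$

This inequality also appears in [8, Section 3.2]. For $s=2$ it is an equality, and for $s=3$ it reads $3^4>2^6$. For real $s\ge3$, the function $\log_2s-3(s-1)/(s+1)$ is increasing, because $(s+1)^2/s\ge16/3>6\ln2$.

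By (11) and induction,

$$\Psi(\tau)\ge4(s-1)+4(n-s+1)-6=4n-6.$$

Equality forces $s=2$ and forces $\tau'$ to be a PLM. In that case $S$ is a cherry of $\tau$ with contraction $\tau'$, so $\tau\in\Theta_n$. □

**Theorem 2** *A real symmetric matrix $\tau$ of order $n\ge3$ with null diagonal is the PLM of a UBT if and only if it satisfies Kraft's equalities (3), the generalized Kraft's inequalities (4), the manifold equality (5), and the spanning tree inequalities (9).*

*Proof* *Necessity* follows from Propositions 1 and 7.

*Sufficiency.* By (3), every nonempty $S\subseteq V$ satisfies

$$\sum_{\{i,j\}\subseteq S}z_{ij}=|S|-\tfrac12z(\delta(S)). \tag{12}$$

By (4), this is at most $|S|-1$. Equality holds for $S=V$, since $z(\delta(V))=z(\delta(\{1\}))=2$. By Proposition 3, the restriction of $z$ to the pairs in $V$ is a convex combination of a family $\mathcal R$ of spanning trees, with weights $\lambda_R>0$.

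For $i\in V$ we have $\sum_R\lambda_R\deg_R(i)=2-z_{1i}$. Therefore

$$\sum_{R\in\mathcal R}\lambda_R\Lambda_R(\tau)=\sum_{\{i,j\}\subseteq V}z_{ij}\tau_{ij}+\sum_{i\in V}z_{1i}\tau_{1i}=\Psi(\tau)=4n-6.$$

So every $R\in\mathcal R$ satisfies (9) with equality. By (9) and (10), every $R\in\mathcal R$ is a spanning tree of maximum weight for $g$. Since $z>0$, each pair in $V$ is an edge of some $R\in\mathcal R$. We use these two facts to prove that $\tau$ is nested.

Suppose that (b) fails, say $g_{ij}<\min\{g_{ik},g_{jk}\}$. Take $R\in\mathcal R$ containing $\{i,j\}$. One of $\{i,k\}$ and $\{j,k\}$ joins the two components left by deleting $\{i,j\}$. The exchange produces a heavier spanning tree, which is impossible.

For (c), let $S$ be a cluster of $G_\gamma$ and let $R\in\mathcal R$. Suppose that the subgraph of $R$ induced by $S$ is disconnected. Some edge $e$ of $G_\gamma$ within $S$ joins two of its components. The path in $R$ between the ends of $e$ must leave $S$, and it does so through an edge of weight less than $\gamma$. Replacing that edge by $e$ again produces a heavier spanning tree.

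Hence every $R\in\mathcal R$ has exactly $|S|-1$ edges within $S$. Averaging over $\mathcal R$ and using (12) gives $z(\delta(S))=2$.

Thus $\tau$ is nested and $\Psi(\tau)=4n-6$. By Proposition 8, $\tau\in\Theta_n$. □

As an example, take the matrix of order 12 in Section 9 of [6]. It satisfies (3), (5), and the strong triangle inequalities, but it is not a PLM. The path $R=(12,2,4,3,11,5,10,6,9,7,8)$ cuts it off, since $\Lambda_R=40<42$.

## 5 On the number of local conditions

We show here that a characterization like Proposition 2 must use a cubic number of quartets.

By a *condition* we mean any property of matrices in $\mathcal S_n$ that holds throughout $\Theta_n$. A condition is *$k$-local* if it depends only on the principal submatrix indexed by a fixed set of at most $k$ leaves. It is *basic* if it is 3-local, or depends only on one fixed row, or depends only on the multiset of all entries.

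The integrality conditions, the strong triangle inequalities, Kraft's equalities, and the manifold equality are basic. The strong four-point condition on a quartet is 4-local.

**Proposition 9** *Let $n\ge17$ and $Q\subset[n]$ with $|Q|=16$. Some matrix $\sigma\in\mathcal S_n\setminus\Theta_n$ satisfies every basic condition, as well as every local condition whose index set has at most two elements in $Q$.*

*Proof* Take a UBT $T$ in which $Q$ is the leaf set of a pendant complete binary subtree of depth 4. Each leaf outside $Q$ is equidistant from all the leaves in $Q$. Each leaf in $Q$ has $1,2,4,8$ leaves of $Q$ at distances $2,4,6,8$, respectively.

Identify $Q$ with $\mathbb Z_8\times\{0,1\}$. Let $\sigma$ agree with the PLM of $T$, except that for distinct $p=(c,\epsilon)$ and $q=(c',\epsilon')$ in $Q$ we set

$$\sigma_{pq}=\begin{cases}2&\text{if }c-c'=0,\\4&\text{if }c-c'=4,\\6&\text{if }c-c'=\pm1,\\8&\text{if }c-c'=\pm2,\pm3.\end{cases}$$

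Take three leaves of $Q$ with first coordinates $0,1,2$, and a leaf outside $Q$ at distance $t$ from them. The three sums for this quartet are $t+6$, $t+6$, and $t+8$. The largest is attained only once, so $\sigma\notin\Theta_n$.

The rows outside $Q$ are those of $T$. A row $p\in Q$ differs from that of $T$ only by a permutation of the entries indexed by $Q\setminus\{p\}$. Relabeling these leaves gives a UBT $T_p$ whose row $p$ equals that of $\sigma$. So $\sigma$ satisfies all conditions on single rows and all conditions on the multiset of entries.

Now let $S$ be an index set with $|S\cap Q|\le2$. The submatrix of $\sigma$ on $S$ agrees with that of $T$ if $S\cap Q$ is empty, and with that of $T_p$ if $p\in S\cap Q$. So $\sigma$ satisfies every condition on $S$.

It remains to consider triples within $Q$. If two of the three leaves have the same first coordinate, the entries are $2,d,d$ with $d\in\{4,6,8\}$. Otherwise, at most one entry is $4$ and the others are $6$ or $8$. In both cases the entries are even and satisfy the strong triangle inequalities. They are therefore the distances between the ends of a subdivided star with three legs of positive integer length. This star has $L$ edges, where $5\le L\le12$.

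Attaching a new leaf to each of its $L-3$ nodes of degree 2 gives a UBT with $L$ leaves. Replacing one new leaf by a binary subtree of suitable size gives a UBT with $n$ leaves and the same three distances. Hence $\sigma$ satisfies all 3-local conditions. □

**Theorem 3** *Let $n\ge17$ and $4\le k\le n$. If $\Theta_n$ is characterized within $\mathcal S_n$ by any number of basic conditions together with $m$ conditions that are $k$-local, then*

$$m\ge\frac{\binom n3}{560\binom k3}.$$

*Proof* By Proposition 9, every set $Q$ of 16 leaves contains at least three indices of one of the $m$ local conditions. One such condition accounts for at most $\binom k3\binom{n-3}{13}$ sets $Q$. The bound follows from $\binom n{16}\binom{16}3=\binom n3\binom{n-3}{13}$ and $\binom{16}3=560$. □

For $k=4$, Theorem 3 shows that the $\binom{n-1}3$ quartets of [6] are optimal up to a constant factor. It also shows that basic conditions alone, and in particular conditions on single rows, never suffice when $n\ge17$. By Theorem 1, conditions on pairs of rows always do.

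## 6 Two formulations for the BMEP

Substituting $w_{ij}=w_{ji}=2^{-\tau_{ij}}$ in (1), (3), and (6), we obtain from Theorem 1 an exact formulation in $\binom n2$ continuous variables.

**Formulation 1**

$$\begin{aligned}\min\ &\sum_i\sum_{j\ne i}d_{ij}w_{ij}\\\text{s.t. }&\sum_{j\ne i}w_{ij}=\frac12&&\forall\, i\\&\sum_{k\ne i,j}\frac{w_{ik}^2}{w_{jk}}=\frac1{14\,w_{ij}}-\frac47\,w_{ij}^2&&\forall\, i\ne j\\&w_{ij}>0&&\forall\, i\ne j.\end{aligned}$$

This formulation is nonconvex, and it has exactly one feasible point for each UBT. After scaling by $2^{n-1}$, its constraints characterize the tree matrices of the $\mathcal X$-space. The absence of such a characterization is noted in the introduction of [6].

For the second formulation we use the variables of [6], where $x_{ij}^\ell=x_{ji}^\ell$ equals $1$ when $\tau_{ij}=\ell$, for $\ell=2,\dots,n-1$. Below, $\tau_{ij}$ abbreviates $\sum_\ell\ell\,x_{ij}^\ell$, and $w_{ij}$ abbreviates $\sum_\ell2^{-\ell}x_{ij}^\ell$. By Theorem 2, the following integer linear program is exact.

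**Formulation 2**

$$\begin{aligned}\min\ &\sum_i\sum_{j\ne i}d_{ij}w_{ij}\\\text{s.t. }&\sum_\ell x_{ij}^\ell=1&&\forall\, i\ne j\\&\sum_{j\ne i}w_{ij}=\frac12&&\forall\, i\\&\sum_{i\in S}\sum_{j\notin S}w_{ij}\ge\frac12&&\forall\,\emptyset\ne S\subsetneq[n]\\&\sum_i\sum_{j\ne i}\sum_\ell\ell\,2^{-\ell}x_{ij}^\ell=2n-3\\&\Lambda_R(\tau)\ge4n-6&&\forall\text{ spanning trees }R\text{ on }[2,n]\\&x_{ij}^\ell\in\{0,1\}&&\forall\, i\ne j,\ \forall\,\ell.\end{aligned}$$

Both exponential families can be separated exactly, at fractional as well as integer points. The generalized Kraft's inequalities require one minimum cut, as in [6]. By (10), a most violated spanning tree inequality is given by a maximum-weight spanning tree for $g$. Given $\tau$, Prim's algorithm finds one in $O(n^2)$ time.

The formulations of [6] enforce the four-point conditions either through additional binary variables or through the projected Buneman's inequalities, each of which forbids one assignment of lengths to one quartet. Formulation 2 needs neither device.

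## 7 Open questions

We have not tested the two formulations computationally. It would be useful to know how much the inequalities (9) tighten the relaxation used in [6], and which of them define facets of the convex hull of $\Theta_n$.

A second question concerns the two-row equalities. Dividing (6) by $a_{ij}$ gives

$$\sum_{k\ne i,j}2^{\tau_{jk}-2\tau_{ik}-\tau_{ij}}+\frac47\,8^{-\tau_{ij}}=\frac1{14}.$$

The left-hand side is convex in $\tau$, so it is at most $1/14$ on the whole convex hull of $\Theta_n$. The strength of the resulting cuts is unknown.

Finally, we do not know whether (6) can be restricted to the pairs with $i<j$. Goubko and Veremyev [11] obtained a reduction of this kind for their equation, under additional bounds on the entries.
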